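\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cosim}{\operatorname{cosim}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\title{Spurious Optima of the Cosine Similarity\\ in the $p$-Laplace Eigenproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The cosine similarity between $u$ and $-\Delta_pu$ and the associated duality gap have been proposed as tools for computing nonlinear eigenfunctions. We ask what they certify. For $p=2$, every local maximizer of the similarity and every local minimizer of the gap is an eigenfunction. We prove that both statements fail for every $p\in(1,\infty)\setminus\{2\}$ in every dimension $d\ge2$. The examples are Dirichlet problems on two congruent chambers joined by a narrow window, and on nearby smooth domains. They also show that the Krylov--Weinstein square-root bound has no analogue with a domain-independent constant for $p\neq2$. On the positive side, we prove a H\"older-type eigenvalue enclosure on all bounded domains, for functions whose Rayleigh quotient does not exceed the second eigenvalue. Together, the two results determine the best exponent in this enclosure up to a universal factor.
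\end{abstract}

\tableofcontents

\section{Introduction}

An iterative eigensolver needs a computable measure of how close its iterate is to an eigenfunction. Such a measure provides a stopping criterion, and it can itself be optimized in order to reach eigenfunctions other than the ground state. For self-adjoint operators the spectral theorem justifies both uses. We examine them for the nonlinear eigenproblem
\[
-\Delta_pu=\lambda|u|^{p-2}u,\qquad u\in W_0^{1,p}(\Omega)\setminus\{0\}.
\]
Throughout, $\Omega\subset\R^d$ is a bounded domain, $d\ge2$, $1<p<\infty$, and $q=p/(p-1)$. The Rayleigh quotient is $R(u)=\|\nabla u\|_p^p/\|u\|_p^p$, and $\lambda_1<\lambda_2$ are the two smallest eigenvalues. The duality theory of Laubmann, Friedrich, and Tenbrinck \cite{LFT} leads to the following quantities.

\begin{definition}[Cosine similarity and duality gap]
For $u\in W_0^{1,p}(\Omega)\setminus\{0\}$ we set
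\[
\cosim(u)=\frac{\|\nabla u\|_p^p}{\|u\|_p\|\Delta_pu\|_q},\qquad F(u)=1-\cosim(u),\qquad g(u)=\frac{F(u)}{R(u)^{1/p}},
\]
with $\cosim(u)=0$ if $\Delta_pu\notin L^q(\Omega)$.
\end{definition}

By H\"older's inequality, $F$ and $g$ are nonnegative and vanish exactly at eigenfunctions. We call a local minimizer of $F$ or $g$ in $W_0^{1,p}(\Omega)\setminus\{0\}$ \emph{spurious} if it is not an eigenfunction.

\begin{example}[Linear case]
For $p=2$ there are no spurious minimizers, see Proposition~\ref{prop:linear}. Moreover, if $F(u)\le\frac12$, the Krylov--Weinstein bound \cite{Weinstein} provides an eigenvalue $\lambda$ with
\begin{equation}\label{eq:KW}
|\lambda-R(u)|\le R(u)\sqrt{\cosim(u)^{-2}-1}\le C\,R(u)\sqrt{F(u)}.
\end{equation}
\end{example}

Our question is for which $p$ these two guarantees hold on all domains. In both cases the answer is that they hold only for $p=2$.

\subsection*{Related work and contributions of the paper}

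For linear operators, the angle between a vector and its image is the subject of Gustafson's antieigenvalue theory \cite{Gustafson}. Nossek and Gilboa \cite{NG} used it to assess approximate nonlinear eigenfunctions in Hilbert spaces. In \cite{LFT} it is extended to Banach spaces, and a gradient flow for $F$ is proposed. In one experiment there, the discretized flow stops at a function that is not an eigenfunction. This does not decide whether the continuous problem has spurious minimizers, because $F$ has critical points other than eigenfunctions already for $p=2$.

Our main result, Theorem~\ref{thm:trap}, produces spurious minimizers for every $p\ne2$. We join two mirror-image chambers by a window of width $2r$ and consider functions concentrated in one chamber. The first two eigenvalues differ by an amount of order $r^2$. We show that moving a small fixed portion of the mass into the other chamber forces $F\ge cr^4$. A function that stays in one chamber, however, can achieve $F\le Cr^\sigma$ for every $\sigma$ below
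\begin{equation}\label{eq:sigma}
\sigma_p=\tfrac23\Big(pq+\sqrt{pq(pq-3)}\Big)\ \ge\ pq=p+q\ \ge\ 4 .
\end{equation}
Since $\sigma_p=4$ only for $p=2$, all other exponents create a trap. The Rayleigh quotient of the trapped minimizer has distance of order $r^2$ from the spectrum, so \eqref{eq:KW} fails as well.

Two earlier works are closest to this construction. Fern\'andez Bonder and Pinasco \cite{FBP} couple chambers through small holes and expand the minimal energy. They obtain eigenvalues outside the Lusternik--Schnirelmann sequence for all $p\neq2$, extending a result of Bobkov \cite{Bobkov}. Our geometry is of the same kind, but we must control all approximate eigenfunctions, including those which minimize no energy. The exponent $\sigma_p$ comes from Aronsson's singular $p$-harmonic function \cite{Aronsson}. Lundstr\"om and Vasilis \cite{LV} determined the corresponding decay of $p$-harmonic measure. They deduced that planar $p$-Green functions are not quasi-symmetric for $p<2$, and our traps exploit a related asymmetry.

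Our second result, Theorem~\ref{thm:enclosure}, shows that a weaker form of \eqref{eq:KW} survives. If $R(u)\le\lambda_2$, the relative distance of $R(u)$ from $\{\lambda_1,\lambda_2\}$ is bounded by a power of $F(u)$, with a constant depending only on $p$. It needs no assumption on the shape of the domain, unlike the recent lower bounds for $\lambda_2-\lambda_1$ on convex domains \cite{CH,YZ}, with which it can be combined.

\subsection*{Structure of this work}

Section~\ref{sec:residual} treats $p=2$ and converts smallness of $F$ into a residual estimate. Section~\ref{sec:trap} constructs the spurious minimizers. Section~\ref{sec:enclosure} proves the enclosure, and Section~\ref{sec:conclusion} lists the questions that remain.

\subsection*{Notation and prerequisites}

Functions in $W_0^{1,p}$ are extended by zero, $u_\pm=\max\{\pm u,0\}$, and \emph{normalized} means $\|u\|_p=1$. For scalars or vectors we write $j(\xi)=|\xi|^{p-2}\xi$ and
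\begin{gather*}
B(\xi,\omega)=|\xi|^p-|\omega|^p-p\,j(\omega)\cdot(\xi-\omega),\qquad
M(\xi,\omega)=(j(\xi)-j(\omega))\cdot(\xi-\omega),\\
N(\xi,z)=|z|^2(|\xi|+|z|)^{p-2},\qquad \Phi(s)=N(1,s).
\end{gather*}
Then $B(\xi,\omega)+B(\omega,\xi)=pM(\xi,\omega)$. With two-sided constants depending only on $p$, we have \cite{DE}
\begin{equation}\label{eq:equiv}
B(\xi+z,\xi)\asymp B(\xi,\xi+z)\asymp M(\xi+z,\xi)\asymp|j(\xi+z)-j(\xi)||z|\asymp N(\xi,z).
\end{equation}
The quotient $N(\xi,z)/|z|$ increases with $|z|$. In particular,
\begin{equation}\label{eq:Phi}
s\le\eps+C\eps^{-1}\Phi(s)\qquad(s\ge0,\ 0<\eps\le1).
\end{equation}
For $w>0$, Picone's identity \cite{AH} reads
\begin{equation}\label{eq:Picone}
|\nabla v|^p-j(\nabla w)\cdot\nabla\frac{|v|^p}{w^{p-1}}=B\Big(\nabla v,\frac vw\nabla w\Big).
\end{equation}
Besides the weak comparison principle, we use the following standard facts.
\begin{itemize}
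\item[(P1)] The eigenvalue $\lambda_1$ is simple, with a positive normalized eigenfunction $u_*$, and eigenfunctions of other eigenvalues change sign. There is a least eigenvalue $\lambda_2>\lambda_1$. It satisfies $\lambda_2\le\max\{R(v_1),R(v_2)\}$ whenever $v_1,v_2\neq0$ and $v_1v_2=0$ \cite{Lindqvist,AT}.
\item[(P2)] Let $w\in W_0^{1,p}(\Omega)$. If $|\Delta_pw|\le A|w|^{p-1}$, then $\|w\|_\infty\le C(p,d,|\Omega|,A)\|w\|_p$. If $-\Delta_pw+\kappa j(w)=f\in L^s$ with $\kappa\ge0$ and $s>\max\{1,d/p\}$, then $\|w\|_\infty^{p-1}\le C(p,d,|\Omega|,s)\|f\|_s$ \cite{LU}.
\item[(P3)] Bounds on $|w|$ and $|\Delta_pw|$ give local $C^{1,\nu}$ bounds for some $\nu>0$, in the interior and up to smooth boundary portions on which $w=0$ \cite{DiB,Lieberman}. On a smooth domain, $u_*\asymp\operatorname{dist}(\cdot,\partial\Omega)$ \cite{Vazquez}.
\item[(P4)] On the half-plane $\{x_1>0\}\subset\R^2$ there is a smooth $p$-harmonic function $S$ with $0<S\le|x|^{-\beta}$ which is homogeneous of degree $-\beta$, where \cite{Aronsson,LV}
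\[
\beta=\frac{3-p+2\sqrt{p^2-3p+3}}{3(p-1)},\qquad\text{so that}\quad p(1+\beta)=\sigma_p .
\]
\end{itemize}

\section{The cosine similarity as a residual}\label{sec:residual}

\subsection{The linear case}

The following observation is a variant of the two-component argument in antieigenvalue theory \cite{Gustafson}.

\begin{proposition}[No spurious minimizers for $p=2$]\label{prop:linear}
If $p=2$, every local minimizer of $F$ or $g$ is an eigenfunction.
\end{proposition}

\begin{proof}
If $\Delta u\notin L^2$, approximation by test functions lowers $F$, and a small perturbation that increases $R$ lowers $g$. Let therefore $\Delta u\in L^2$ and $\|\nabla u\|_2=1$. Write $u=\sum_i u_i$ with components belonging to distinct eigenvalues $\mu_i$, and put $m_i=\|\nabla u_i\|_2^2$. With $X=\sum m_i/\mu_i$ and $Y=\sum m_i\mu_i$ we have
\[
-2\log(1-F)=\log X+\log Y,\qquad g=X^{1/2}-Y^{-1/2}.
\]
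Both expressions are strictly concave in $(X,Y)$. If two of the $m_i$ are positive, transferring weight between them moves $(X,Y)$ in both directions along a nondegenerate segment. Hence $u$ is not a local minimizer.
\end{proof}

\subsection{Residual estimate and smoothing}

Given a number $\lambda$, we write $\rho_v=-\Delta_pv-\lambda j(v)$ for the residual of $v$.

\begin{lemma}[Residual estimate]\label{lem:residual}
Let $u$ be normalized, $\lambda=R(u)$, and $\delta=F(u)\le\frac12$. For $z\in L^p$, $h\in L^\infty$, and $\tau>0$ with $\tau\|h\|_\infty\le1$ we have
\begin{align}
\Big|\int\rho_uz\Big|&\le C_p\lambda\Big(\delta+\int N(u,z)\Big),\label{eq:res}\\
\Big|\int\rho_uhu\Big|&\le C_p\lambda\Big(\frac\delta\tau+\tau\int h^2|u|^p\Big).\label{eq:resh}
\end{align}
\end{lemma}

\begin{proof}
The function $\zeta=-\Delta_pu/\lambda$ satisfies $\int\zeta u=1$ and $\|\zeta\|_q=(1-\delta)^{-1}$. Young's inequality gives $p\int\zeta(u+z)\le(p-1)(1-\delta)^{-q}+\int|u+z|^p$. Subtracting $p+p\int j(u)z$ yields
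\[
\frac p\lambda\int\rho_uz\le(p-1)\big((1-\delta)^{-q}-1\big)+\int B(u+z,u).
\]
We apply this to $\pm z$ and use \eqref{eq:equiv} to get \eqref{eq:res}. The choice $z=\tau hu$ gives \eqref{eq:resh}.
\end{proof}

A bound on $F$ controls $\Delta_pu$ only in $L^q$, which is too weak for pointwise comparison. Finitely many steps of a shifted inverse iteration remove this difficulty.

\begin{lemma}[Smoothing]\label{lem:smooth}
In the setting of Lemma~\ref{lem:residual} there is $w\in W_0^{1,p}(\Omega)$ with
\begin{gather}
\|w\|_\infty+\|\Delta_pw\|_\infty\le A,\label{eq:A}\\
\|w-u\|_p^{\max\{p,2\}}+\|\rho_w\|_q^{\max\{q,2\}}\le A\delta,\qquad
\Big|\int\rho_whw\Big|\le A\|h\|_\infty\sqrt\delta\label{eq:w}
\end{gather}
for all $h\in L^\infty$. Here $A$ depends only on $p$, $d$, and upper bounds for $|\Omega|$ and $\lambda$.
\end{lemma}

\begin{proof}
Call $v$ \emph{$K$-good} if $\|v\|_p\le K$ and $|\int\rho_vz|\le K(\delta+\int N(v,z))$ for all $z\in L^p$. By \eqref{eq:res}, $u$ is $K$-good for a controlled $K$. For a $K$-good $v$, let $v'\in W_0^{1,p}(\Omega)$ solve
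\[
-\Delta_pv'+\kappa j(v')=(\kappa+\lambda)j(v).
\]
The function $v$ solves the same equation with $\rho_v$ added on the right. Testing the difference with $v-v'$ gives
\[
\kappa\int M(v,v')\le K\delta+C_pK\int M(v,v').
\]
With $\kappa=(C_p+1)K$ we obtain $\int M(v,v')\le\delta$.

If $v\in L^m$ with $m\ge p$, we test with $v'\min\{|v'|,T\}^{m-p}$, use H\"older's inequality, and let $T\to\infty$. This gives $\|v'\|_m\le C\|v\|_m$ and $\int\big|\nabla|v'|^{m/p}\big|^p\le C\|v\|_m^m$. By Sobolev's inequality, $\|v'\|_{md/(d-1)}\le C\|v\|_m$.

Next, $\rho_{v'}=(\kappa+\lambda)(j(v)-j(v'))$. Distinguishing $|z|\le|v-v'|$ and $|z|>|v-v'|$, we find
\[
|j(v)-j(v')||z|\le C\big(M(v,v')+N(v',z)\big).
\]
Thus $v'$ is $K'$-good for a controlled $K'$. Moreover, \eqref{eq:equiv} and, for $p<2$, H\"older's inequality give $\|v-v'\|_p^{\max\{p,2\}}\le C\delta$.

We iterate, starting from $u$. After a number of steps depending only on $p$ and $d$, the iterate is bounded by (P2). One further step gives \eqref{eq:A}. For the resulting $K$-good function $w$, the choices $z=\sqrt\delta\,hw/\|h\|_\infty$ and $z=\delta^{1/\min\{p,2\}}z_0$ with $\|z_0\|_p=1$ prove the residual bounds in \eqref{eq:w}. If $\delta=0$, then $w=u$ and $\rho_w=0$.
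\end{proof}

\section{Spurious minimizers}\label{sec:trap}

We write $x=(x_1,x')=(x_1,x_2,y)$, where $y\in\R^{d-2}$ is absent if $d=2$. A tilde denotes reflection in $\{x_1=0\}$. Fix any smooth bounded domain $D\subset\{x_1>0\}$ containing $(0,1)\times\{|x'|<4\}$. For small $r>0$, the window and the two-chamber domain are
\[
\Sigma_r=\{x_1=0,\ |x_2|<r,\ |y|<1\},\qquad\Omega_r=D\cup\Sigma_r\cup\tilde D .
\]
Let $\Lambda=\lambda_1(D)$ and let $\phi$ be the positive normalized ground state of $D$. By (P1), $\lambda_2(\Omega_r)\le\Lambda$. For $\eta>0$ we define
\[
\K_r=\{u\in W_0^{1,p}(\Omega_r):\ \|u\|_p=1,\ \|u-\phi\|_p\le\eta,\ R(u)\le2\Lambda\}.
\]
We denote by $\partial\K_r$ the subset on which one of the two inequalities is an equality.

\begin{theorem}[Spurious minimizers]\label{thm:trap}
Let $p\ne2$ and $4<\sigma<\sigma_p$. There are $\eta,c,C>0$ such that the following holds for all sufficiently small $r$.
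\begin{itemize}
\item[(a)] The set $\K_r$ contains no eigenfunction, and $F\ge cr^4$ on $\partial\K_r$.
\item[(b)] Each of $F$ and $g$ attains its minimum on $\K_r$. Every minimizer $u_r$ is a spurious local minimizer of the respective functional and satisfies
\[
0<F(u_r)\le Cr^\sigma,\qquad\lambda_1(\Omega_r)+cr^2\le R(u_r)\le\lambda_2(\Omega_r)-cr^2 .
\]
\end{itemize}
\end{theorem}

In particular, a continuous path of normalized functions which starts in $\K_r$ with $F<cr^4$, and along which $F$ does not increase, never approaches an eigenfunction. To escape from $u_r$ along a continuous path, $F$ must first grow by a factor of at least order $r^{4-\sigma}$.

The lemmas and propositions below hold for all $1<p<\infty$. Constants may depend on $p$ and $D$, but never on $r$.

\subsection{Estimates near the window}

We use the tube, slab, and channel
\begin{gather*}
T_\tau=\{x_1^2+x_2^2<\tau^2\},\qquad Q_\tau=(-\tau,\tau)\times\{|x'|<3\},\\
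Z_r=\{|x_1|\le\tfrac12,\ |x_2|\le\tfrac r2,\ |y|\le\tfrac12\}.
\end{gather*}
The cross-sections $\{x_1=\text{const}\}$ of $Z_r$ have measure comparable to $r$. We fix a cutoff $0\le\chi\le1$ with $\chi=1$ on $T_r$, $\chi=0$ outside $T_{2r}$, and $|\nabla\chi|\le C/r$.

\begin{lemma}[Upper bounds]\label{lem:upper}
If $w\in W_0^{1,p}(\Omega_r)$ satisfies \eqref{eq:A} and $r\le r_0(A)$, then, with $C=C(A)$,
\[
|w|\le C(r+|x_1|)\ \text{ in }\Omega_r,\qquad|\nabla w|\le C\ \text{ on }Z_r,\qquad\int_{T_{2r}}|\nabla w|^p\le Cr^2 .
\]
Moreover, $\lambda_1(\Omega_r)\ge\Lambda-Cr^2$.
\end{lemma}

\begin{proof}
Let $m=\sup_{\Sigma_r}|w|$. In each chamber we compare $\pm w$ with
\[
m+\int_0^{|x_1|}\big(A(\operatorname{diam}D-s)\big)^{1/(p-1)}\,ds,
\]
whose $p$-Laplacian is $-A$. This gives $|w|\le m+C_1|x_1|$ with some $C_1\ge1$.

To bound $m$, take $x^0=(0,x_2,y)\in\Sigma_r$ and put
\[
P=(0,3r,y),\qquad m'=m+5C_1r,\qquad\hat w(x)=w(P+rx)/m'.
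\]
On the part of the rescaled domain with $|x|\le5$ we have $|\hat w|\le1$ and $|\Delta_p\hat w|\le Ar$. Since $\hat w$ vanishes on $\{x_1=0,\ |x|<2\}$, (P3) gives $|\hat w|\le\frac12$ for $|x|\le c_0$, with a fixed $c_0\in(0,1)$.

Choose $k>0$ with $(k+1)(p-1)>d-1$. Let $V=a_0-b_0|x|^{-k}$ equal $\frac12$ for $|x|=c_0$ and $1$ for $|x|=5$. Then $-\Delta_pV\ge c>0$ in this annulus, so $|\hat w|\le V$ there for small $r$. As $2r<|x^0-P|<4r$, we obtain $|w(x^0)|\le\vartheta m'$ with a fixed $\vartheta<1$. Taking the supremum over $x^0$ gives $m\le Cr$.

Points of $Z_r$ have distance at least $c(r+|x_1|)$ from $\partial\Omega_r$, so the gradient bound follows from (P3) by scaling. The integral bound is Caccioppoli's inequality between $T_{2r}$ and $T_{4r}$.

By (P2), these estimates apply to the ground state $u_*$ of $\Omega_r$. Since $(1-\chi)u_*\in W_0^{1,p}(D\cup\tilde D)$, we conclude that $\Lambda\le R((1-\chi)u_*)\le\lambda_1(\Omega_r)+Cr^2$.
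\end{proof}

We now consider sequences $r=r_n\to0$ and $w=w_n\in W_0^{1,p}(\Omega_r)$ satisfying \eqref{eq:A} with a fixed $A$, and we suppress the index $n$. Let $\Sigma_0=\{x_1=x_2=0,\ |y|\le1\}$. By (P3), a subsequence converges in $L^p$, and locally in $C^1$ on each closed chamber with $\Sigma_0$ removed. The limit belongs to $W_0^{1,p}(D\cup\tilde D)$.

Suppose also that $\|w\|_p\to1$ and $\|\rho_w\|_q\to0$ for numbers $\lambda\ge0$ with $\limsup\lambda<\lambda_2(D)$. Then the limit solves the eigenvalue equation in both chambers. By (P1), along a subsequence,
\begin{equation}\label{eq:limit}
w\to a\phi+b\tilde\phi,\qquad|a|^p+|b|^p=1 .
\end{equation}
By (P3), $w/\phi\to a$ in $D$ and $w/\tilde\phi\to b$ in $\tilde D$, uniformly outside any neighborhood of $\Sigma_0$.

Near $\Sigma_0$ we use barriers built from the odd function $\psi=\phi-\tilde\phi$. For small $\tau$ we have $\psi\in C^1(\overline{Q_\tau})$, $\partial_1\psi\ge c$, and $-\Delta_p\psi=\Lambda j(\psi)$ in $Q_\tau$. For $t>0$ put $\ell_t=t\psi+K\psi^2$. Choosing first $K=K(t,A)$ large, and then $\tau$ so small that $4K|\psi|\le t$ on $Q_\tau$, we get
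\begin{equation}\label{eq:barrier}
-\Delta_p\ell_t=(t+2K\psi)^{p-1}\Lambda j(\psi)-2K(p-1)(t+2K\psi)^{p-2}|\nabla\psi|^p\le-A\quad\text{in }Q_\tau .
\end{equation}

\begin{lemma}[Profile in the channel]\label{lem:profile}
Assume \eqref{eq:A} and \eqref{eq:limit}.
\begin{itemize}
\item[(i)] If $\max\{0,-b\}<t_1<t_2<a$, there is $c=c(A,t_1,t_2)>0$ such that for large $n$
\[
w\ge t_1\phi\ \text{ in }D,\qquad w\ge cr\ \text{ on }Z_r\cap\{|x_1|\le cr\}.
\]
\item[(ii)] There is $C=C(A)$ such that, for each fixed $L\ge1$ and large $n$,
\[
|w|\le C(1+|b|L)\,r\quad\text{on }Z_r\cap\{x_1=-Lr\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $t\in\{t_1,t_2\}$. We decrease $\tau$ so that $-b<t+K\psi<a$ on $\overline{Q_\tau}$. The uniform convergence of the quotients gives $w\ge\ell_t$ on $\partial Q_\tau$ for large $n$. Both functions vanish on the wall $Q_\tau\setminus\Omega_r$. By \eqref{eq:barrier} and comparison, $w\ge\ell_t\ge t\psi$ in $Q_\tau$. Together with $w/\phi\to a$ on $D\setminus Q_\tau$, this proves the first bound.

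Let $x\in Z_r$ with $x_1=0$, and let $0<s\le r/4$. We use $t_2$ at $x+se_1$ and $t_1$ at $x-se_1$. With Lemma~\ref{lem:upper} and the $C^{1,\nu}$ estimate at scale $r$, this gives
\[
c(t_2-t_1)s\le w(x+se_1)+w(x-se_1)\le2w(x)+Cs(s/r)^\nu .
\]
A small fixed ratio $s/r$ yields $w(x)\ge cr$. The gradient bound extends this to $|x_1|\le cr$, with a smaller $c$.

(ii) Let $t=|b|+1/L$ and decrease $\tau$ so that $K|\psi|\le1/(2L)$. With $m=\sup_{\Sigma_r}|w|$, the supersolution $m-\ell_t$ dominates $|w|$ on $\partial(Q_\tau\cap\tilde D)$ for large $n$. Hence $|w|\le m+t\tilde\phi\le Cr+Ct|x_1|$ in $Q_\tau\cap\tilde D$.
\end{proof}

\begin{lemma}[Second eigenvalue]\label{lem:second}
We have $\lambda_2(\Omega_r)=\Lambda-o(r^2)$ as $r\to0$.
\end{lemma}

\begin{proof}
Let $w$ be normalized second eigenfunctions along a sequence $r\to0$. By (P2) they satisfy \eqref{eq:A}, so we may assume \eqref{eq:limit}. After a reflection and a change of sign, $a\ge|b|$. Note that $R(w_-)=\lambda_2(\Omega_r)$. If $a+b>0$, Lemma~\ref{lem:profile}(i) gives $w_-\in W_0^{1,p}(\tilde D)$, and hence $\lambda_2(\Omega_r)\ge\Lambda$.

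Now let $b=-a$. For small $\eps>0$ put $\ell=a\psi-\eps|\psi|+K\psi^2$. For suitable $K$ and $\tau$, the inequality $-\Delta_p\ell\le-A$ holds in both halves of $Q_\tau$, we have $|\nabla\ell|\asymp1$, and $w\ge\ell$ on $\partial Q_\tau$ for large $n$. The normal flux of $\ell$ jumps by at most $C\eps$ across $\{x_1=0\}$. In what follows, $C$ is independent of $\eps$.

Let $z=(\ell-w)_+$ in $Q_\tau$ and $z=0$ elsewhere. Testing the difference of the equations with $z$ and using \eqref{eq:equiv}, we obtain
\[
\int\Phi(|\nabla z|)\le C\eps\int_{\Sigma_r}z\le C\eps\int_{T_{2r}}|\nabla z| .
\]
The last step is the trace--Poincar\'e inequality on the discs $T_{2r}\cap\{y=\text{const}\}$, which applies because $z=0$ on $\{x_1=0,\ |x_2|\ge r\}$. Using \eqref{eq:Phi} with a large multiple of $\eps$, we get $\int\Phi(|\nabla z|)\le C\eps^2r^2$.

Since $s^p\le\eps^{p/2}+C\eps^{-1}\Phi(s)$, it follows that $\int_{T_{2r}}|\nabla z|^p\le C\sqrt\eps\,r^2$. Poincar\'e's inequality on the same discs gives $\|\nabla(\chi z)\|_p^p\le C\sqrt\eps\,r^2$.

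On $\Sigma_r$ we have $z=w_-$, so $v=w_--\chi z\in W_0^{1,p}(D\cup\tilde D)$. By Lemma~\ref{lem:upper} and H\"older's inequality,
\[
\|\nabla v\|_p^p\le\|\nabla w_-\|_p^p+C\eps^{1/(2p)}r^2,\qquad\|v\|_p^p\ge\|w_-\|_p^p-Cr^{p+2}.
\]
As $\|w_-\|_p^p\to\frac12$, we find $\Lambda\le R(v)\le\lambda_2(\Omega_r)+C\eps^{1/(2p)}r^2+o(r^2)$. Since $\eps$ is arbitrary, the claim follows.
\end{proof}

\subsection{Functions with very small defect}

The next proposition is the core of the argument. It shows that a function in $\K_r$ with $F=o(r^4)$ cannot share its mass between the chambers.

\begin{proposition}[Concentration in one chamber]\label{prop:rigid}
There is $\eta\in(0,\frac14]$ with the following property. If $u\in\K_r$ and $F(u)=o(r^4)$ along a sequence $r\to0$, then $u\to\phi$ in $L^p$ and
\[
\liminf\ r^{-2}\min\{R(u)-\lambda_1(\Omega_r),\ \lambda_2(\Omega_r)-R(u)\}>0 .
\]
\end{proposition}

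\begin{proof}
It suffices to prove the assertions along a subsequence of any such sequence. Let $\lambda=R(u)$. The constants $c,C$ below are independent of $\eta$.

\emph{Step 1: the limit.} By H\"older's inequality,
\[
\lambda-\eta\frac{\lambda}{1-F(u)}\le\int(-\Delta_pu)\phi\le\lambda^{1/q}\Lambda^{1/p}.
\]
Thus $\limsup\lambda\le\Lambda(1-\eta)^{-p}<\lambda_2(D)$ if $\eta$ is small. Let $w$ be given by Lemma~\ref{lem:smooth}, whose constant $A$ is independent of $\eta$ and $r$. We may assume \eqref{eq:limit}. Since $u$ has the same limit, $a\ge1-\eta$ and $|b|\le\eta$. Lemma~\ref{lem:profile}(i) therefore applies with $t_1=\frac13$ and $t_2=\frac23$. By \eqref{eq:w},
\begin{equation}\label{eq:small}
\int\rho_whw=o(r^2)\quad\text{for uniformly bounded multipliers }h .
\end{equation}

\emph{Step 2: the window lowers $\lambda$.} The function $\phi^p/w^{p-1}\in W_0^{1,p}(D)$ has the form $hw$ with $0\le h\le3^p$. Testing with it and using \eqref{eq:Picone} and \eqref{eq:small} gives
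\begin{equation}\label{eq:chamber}
\Lambda-\lambda=\int_DB\Big(\nabla\phi,\frac\phi w\nabla w\Big)+o(r^2).
\end{equation}
On $Z_r\cap\{0<x_1<c'r\}$ we have $\phi\le Cc'r$, $w\ge cr$, $|\nabla w|\le C$, and $|\nabla\phi|\ge c$. For a small fixed $c'$, the integrand is therefore bounded below there by a positive constant. This set has volume comparable to $r^2$, so
\begin{equation}\label{eq:below}
\lambda\le\Lambda-cr^2 .
\end{equation}
With Lemma~\ref{lem:second}, this proves the bound for $\lambda_2(\Omega_r)-\lambda$.

\emph{Step 3: $b<0$ is impossible.} We have $w_-\in W_0^{1,p}(\tilde D)$. Testing with $w_-$ gives $(\Lambda-\lambda)\|w_-\|_p^p\le o(r^2)$. If $b<0$, then $\|w_-\|_p\to|b|>0$, which contradicts \eqref{eq:below}.

\emph{Step 4: $b>0$ is impossible.} Suppose that $b>0$. Lemma~\ref{lem:profile}(i), applied to $\tilde w$, gives $\tilde w\ge b\phi/3$ in $D$. Hence \eqref{eq:chamber} also holds with $\tilde w$ in place of $w$. Put
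\[
f=\log(\phi/\tilde w),\qquad s=\phi|\nabla f|=\Big|\nabla\phi-\frac{\phi}{\tilde w}\nabla\tilde w\Big|,\qquad L=1/\eta .
\]
By Lemma~\ref{lem:upper} we have $\lambda\ge\Lambda-Cr^2$. With \eqref{eq:equiv} this gives, for large $n$,
\begin{equation}\label{eq:budget}
\int_{Z_r\cap\{0<x_1<Lr\}}\Phi(s)\le Cr^2 .
\end{equation}

Consider a segment of $Z_r$ parallel to $e_1$. The application of Lemma~\ref{lem:profile}(i) to $w$ in Step~1 gives $f\le C$ at $x_1=cr$. Since $bL\le1$, Lemma~\ref{lem:profile}(ii) gives $f\ge\log L-C$ at $x_1=Lr$. Using $\phi\ge cx_1$ and \eqref{eq:Phi}, we obtain
\[
\log L-C\le\int_{cr}^{Lr}\frac s\phi\,dx_1\le C\eps\log\frac Lc+\frac C{\eps r}\int_{cr}^{Lr}\Phi(s)\,dx_1 .
\]
We fix $\eps$ with $C\eps\le\frac12$ and integrate over the cross-section. The left-hand side of \eqref{eq:budget} is then at least $c(\log L-C)r^2$. This is a contradiction once $\eta$ is small enough. Thus $b=0$, $a=1$, and $u\to\phi$.

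\emph{Step 5: distance from $\lambda_1$.} The ground state $u_*$ of $\Omega_r$ is even, so it converges to $2^{-1/p}(\phi+\tilde\phi)$. Lemmas~\ref{lem:upper} and~\ref{lem:profile}(i) give $u_*\asymp r+|x_1|$ on $Z_r$. We test the equation of $u_*$ with $|w|^p/(u_*+\eps)^{p-1}$ and let $\eps\to0$. By \eqref{eq:Picone}, Fatou's lemma, and \eqref{eq:small} with $h=1$,
\[
\int_{Z_r}B\Big(\nabla w,\frac w{u_*}\nabla u_*\Big)\le(\lambda-\lambda_1(\Omega_r))\|w\|_p^p+o(r^2).
\]
Both arguments of $B$ are bounded on $Z_r$. The integrand is therefore at least $c\,|u_*\nabla(w/u_*)|^{\max\{p,2\}}$.

For any fixed $L'\ge1$ and large $n$, we have $w/u_*\ge c_1$ at $x_1=L'r$, with $c_1$ independent of $L'$. Lemma~\ref{lem:profile}(ii) with $b=0$ gives $|w|/u_*\le C/L'$ at $x_1=-L'r$. We fix $L'$ with $C/L'\le c_1/2$. Then
\[
\int_{-L'r}^{L'r}u_*|\partial_1(w/u_*)|\,dx_1\ge cr
\]
on every segment. By H\"older's inequality the integral of $B$ over $Z_r$ is at least $cr^2$, which completes the proof.
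\end{proof}

\subsection{Construction of the minimizers}

\begin{proposition}[A one-chamber state]\label{prop:trial}
Let $\sigma<\sigma_p$. For small $r$ there are normalized $v_r\in W_0^{1,p}(\Omega_r)$ with $R(v_r)\le\Lambda$ and $F(v_r)\le Cr^\sigma$, such that $v_r\to\phi$ in $L^p$ as $r\to0$.
\end{proposition}

\begin{proof}
Choose $\gamma\in(0,1)$ with $p(1+\gamma\beta)\ge\sigma$, put $c_\gamma=(p-1)(1-\gamma)\gamma^{p-1}$, and fix $\tau>0$ with $c_\gamma(\beta/(2\tau))^p>\Lambda$. Let $W=\Lambda$ on $\tilde D\setminus T_\tau$ and $W=0$ elsewhere. Let $v=v_r\ge0$ be a normalized minimizer of $\int(|\nabla v|^p+W|v|^p)$, with minimum $\mu$. Then
\[
-\Delta_pv=(\mu-W)v^{p-1},\qquad\Lambda/2\le\lambda_1(\Omega_r)\le\mu\le\Lambda
\]
for small $r$. Thus $\|\Delta_pv\|_q\le\mu$ and $R(v)=\mu-\int Wv^p$, so that
\begin{equation}\label{eq:leak}
F(v)\le2\int_{\tilde D\setminus T_\tau}v^p .
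\end{equation}
By (P2) and Lemma~\ref{lem:upper}, $v\le Cr$ on $\Sigma_r$.

With $S$ from (P4), set $S_r(x)=S(r-x_1,x_2)$ and $V=C_2r(r^\beta S_r)^\gamma$. This function is smooth and positive on the closure of $\tilde D$. On $\Sigma_r$ we have $r^\beta S_r=S(1,x_2/r)\ge c$, so $V\ge v$ on $\partial\tilde D$ for a large fixed $C_2$. Since $S_r$ is $p$-harmonic,
\[
-\Delta_pV=c_\gamma|\nabla\log S_r|^p\,V^{p-1}.
\]
Euler's identity gives $|\nabla\log S_r|\ge\beta/|(r-x_1,x_2)|$. For $r\le\tau$, the choices of $\tau$ and $W$ therefore yield $c_\gamma|\nabla\log S_r|^p>\mu-W$ throughout $\tilde D$.

Following D\'iaz and Sa\'a \cite{DS}, we test the two equations in $\tilde D$ with $(v^p-V^p)_+/v^{p-1}$ and $(v^p-V^p)_+/V^{p-1}$, respectively, and subtract. By \eqref{eq:Picone},
\[
0\le\int_{\tilde D}\big(\mu-W-c_\gamma|\nabla\log S_r|^p\big)(v^p-V^p)_+ .
\]
Hence $v\le V$ in $\tilde D$. On $\tilde D\setminus T_\tau$ this gives $v\le Cr^{1+\gamma\beta}$, and \eqref{eq:leak} implies $F(v)\le Cr^\sigma$.

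Finally, $v\le V\le Cr$ on all of $\tilde D$. Every $L^p$ limit point of $v_r$ is therefore a nonnegative normalized element of $W_0^{1,p}(D)$ with Rayleigh quotient at most $\Lambda$. It must equal $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Take $\eta$ from Proposition~\ref{prop:rigid}. Suppose that $\K_r$ contains eigenfunctions along a sequence $r\to0$. By the proposition, their eigenvalues eventually lie strictly between $\lambda_1$ and $\lambda_2$, which is impossible. Likewise, a sequence $u\in\partial\K_r$ with $F(u)=o(r^4)$ would satisfy $u\to\phi$ and eventually $R(u)<\Lambda$, contrary to the definition of $\partial\K_r$. This proves (a).

On $\K_r$ we have $\Lambda/2\le R\le2\Lambda$, so $g\asymp F$. By Proposition~\ref{prop:trial}, a minimizing sequence for either functional eventually satisfies $F\le Cr^\sigma\le\frac12$. Its $p$-Laplacians are then bounded in $L^q$, and hence precompact in $W^{-1,q}$. A subsequence therefore converges strongly in $W_0^{1,p}(\Omega_r)$. The limit is a minimizer, by weak lower semicontinuity of the $L^q$ norm.

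Every minimizer satisfies $F(u_r)\le Cr^\sigma=o(r^4)$. By (a), it is not an eigenfunction and does not lie on $\partial\K_r$. Since $F$ and $g$ are invariant under scaling, it is a local minimizer in $W_0^{1,p}(\Omega_r)\setminus\{0\}$. The bounds on $R(u_r)$ follow from Proposition~\ref{prop:rigid}.
\end{proof}

The sharp edge of the window is not responsible for the phenomenon.

\begin{corollary}[Smooth domains]
Let $p\ne2$, $d\ge2$, and $\eps>0$. There is a smooth bounded domain in $\R^d$ on which each of $F$ and $g$ has a spurious local minimizer with cosine similarity larger than $1-\eps$.
\end{corollary}

\begin{proof}
Fix a small $r$ and exhaust $\Omega_r$ by increasing smooth domains $\Omega^k$. Let $F_k$ be the functional of $\Omega^k$. Let $\K^k$ and $\partial\K^k$ be the intersections of $\K_r$ and $\partial\K_r$ with $W_0^{1,p}(\Omega^k)$. These spaces increase and have dense union in $W_0^{1,p}(\Omega_r)$. Hence, if $\zeta_k\rightharpoonup\zeta$ in $L^q(\Omega_r)$, the Dirichlet solutions of $-\Delta_pu^k=\zeta_k$ in $\Omega^k$ converge strongly to the solution with datum $\zeta$ in $\Omega_r$, as in Galerkin's method.

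Taking $\zeta_k=-\Delta_pu_r$ and normalizing, we get $\limsup_k\inf_{\K^k}F_k\le F(u_r)$. Conversely, let $u^k\in\K^k$ with $F_k(u^k)\le\frac12$, and extend $\zeta_k=-\Delta_pu^k|_{\Omega^k}$ by zero. A subsequence of $u^k$ converges strongly to some $u\in\K_r$ with $F(u)\le\liminf F_k(u^k)$. If $u^k\in\partial\K^k$, then $u\in\partial\K_r$. Therefore
\[
0<\inf_{\K^k}F_k<\inf_{\partial\K^k}F_k,\qquad\inf_{\K^k}F_k\le Cr^\sigma
\]
for large $k$. The infimum is attained as before. The same argument applies to $g$.
\end{proof}

\section{Eigenvalue enclosure}\label{sec:enclosure}

For $R(u)\le\lambda_2$, the relative distance of the Rayleigh quotient from the spectrum is
\[
\theta(u)=\frac{\min\{R(u)-\lambda_1,\ \lambda_2-R(u)\}}{R(u)} .
\]
Our bound on $\theta$ involves the symmetry coefficient $s_p=\inf_{\xi\neq\omega}B(\xi,\omega)/B(\omega,\xi)$ of Bauschke, Bolte, and Teboulle \cite{BBT}, who showed that it is invariant under Fenchel conjugation. By Nilsson and Giselsson \cite[Theorem~5.1, Corollary~5.2]{NiG}, it is independent of $d$ and satisfies $s_p>1/(2p)$ for $p>2$. Consequently,
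\[
k_p:=1+1/s_p\quad\text{satisfies}\quad2\le k_p\le1+2\max\{p,q\},\qquad k_2=2 .
\]

\begin{theorem}[Enclosure in the first gap]\label{thm:enclosure}
There is a constant $C_p$, depending only on $p$, such that on every bounded domain and for every $u$ with $R(u)\le\lambda_2$,
\[
\theta(u)^{k_p+2}\le C_pF(u).
\]
If $u$ does not change sign, the exponent can be replaced by $k_p$.
\end{theorem}

\begin{proof}
All constants depend only on $p$. After a dilation and a normalization, $R(u)=\|u\|_p=1$. We may assume $0<\theta=\theta(u)\le1$ and $0<\delta=F(u)\le\frac12$.

\emph{Step 1: reduction.} By (P1) we can choose the sign of $u$ such that $u_-=0$ or $R(u_-)\ge\lambda_2$. Let $m=\|u_-\|_p^p$. With $h=1_{\{u<0\}}$, \eqref{eq:resh} gives $\theta m\le C(\delta/\tau+\tau m)$ for $\tau\le1$. Hence $m\le C\delta/\theta^2$. Put
\[
t=(\delta+m)^{1/p},\qquad\alpha=\frac p{1+s_p}\in\Big[\frac p2,p\Big),\qquad\eps=t^{p-\alpha}=(\delta+m)^{1/k_p}.
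\]
Both assertions follow once we show $\theta\le C\eps$. For this we may assume $t\le\frac18$.

Let $f=u/u_*$, and let $\mathsf B$ and $\mathsf M$ denote $B$ and $M$ evaluated at $(\nabla u,f\nabla u_*)$. The definition of $s_p$ gives $\mathsf B\le\alpha\mathsf M$. All test functions below have the form $u_*G(f)$ with $G'(s)$ and $G(s)-sG'(s)$ bounded. They are thus Lipschitz functions of $(u,u_*)$ vanishing at the origin, and belong to $W_0^{1,p}(\Omega)$.

\emph{Step 2: the region where $f$ is small.} Let $z=(2tu_*-u)_+$. On $\{f<2t\}$, both $z$ and $u$ have $L^p$ norm at most $3t$. By \eqref{eq:res}, $|\int j(\nabla u)\cdot\nabla z|\le Ct^p$. Since $\|\nabla u_*\|_p\le1$, Young's inequality gives $\int_{\{f<2t\}}|\nabla u|^p\le Ct^p$. Therefore
\begin{equation}\label{eq:cacc}
\int_{\{t<f<2t\}}\mathsf M\le Ct^p .
\end{equation}

\emph{Step 3: propagation across the levels of $f$.} Let $h$ be continuous, zero on $(-\infty,t]$, affine on $[t,2t]$, and equal to $\min\{(4s)^{-\alpha},(4s)^{-p}\}$ for $s\ge2t$. We test the equation of $u$ with $uh(f)$ and that of $u_*$ with $u_*|f|^ph(f)$. Subtracting and using $u_*\nabla f=\nabla u-f\nabla u_*$, we obtain
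\[
\int\big(h(f)\mathsf B+fh'(f)\mathsf M\big)=(1-\lambda_1)\int h(f)|u|^p+\int\rho_uh(f)u .
\]
The integrand on the left is at most $Ct^{-\alpha}\mathsf M$ on $\{t<f<2t\}$. It is nonpositive on $\{f>2t\}$, and at most $-(p-\alpha)h(f)\mathsf M$ on $\{f>\frac14\}$.

Since $2\alpha\ge p$, we have $h\le t^{-\alpha}$ and $h(f)^2|u|^p\le t^{p-2\alpha}u_*^p$. Thus \eqref{eq:resh} with $\tau=t^\alpha$ bounds the last integral in absolute value by $C\eps$. Together with \eqref{eq:cacc}, this gives
\begin{equation}\label{eq:overlap}
\int_U\mathsf M+(1-\lambda_1)\int h(f)|u|^p\le C\eps,\qquad U=\{\tfrac14<f<4\}.
\end{equation}
If $\int h(f)|u|^p\ge16^{-p}/8$, then $\theta\le1-\lambda_1\le C\eps$, as required.

\emph{Step 4: separation.} In the remaining case,
\[
\int_{\{f>1/4\}}u_*^p\le\frac{4^{-p}}8,\qquad\int_{\{f<4\}}|u|^p\le m+4^{-p}+\frac18\le\frac12 .
\]
We use a nonlinear version of IMS localization. Put
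\[
\chi_1=\min\{1,(f-1)_+\}^2,\qquad\chi_2=\min\{1,2(1-f)_+\}^2 .
\]
The functions $v_1=\chi_1u$ and $v_2=\chi_2u_*$ satisfy $v_1v_2=0$ and $\|v_i\|_p^p\ge\frac12$. Testing the two equations with $\chi_1^pu$ and $\chi_2^pu_*$ yields
\begin{align*}
\|\nabla v_1\|_p^p&=\|v_1\|_p^p+\int B(\nabla v_1,\chi_1\nabla u)+\int\rho_u\chi_1^pu,\\
\|\nabla v_2\|_p^p&=\lambda_1\|v_2\|_p^p+\int B(\nabla v_2,\chi_2\nabla u_*).
\end{align*}

The vectors $u\nabla\chi_1$ and $u_*\nabla\chi_2$ vanish outside $U$. On $U$ they are bounded by $C\sqrt{\chi_i}\,|\nabla u-f\nabla u_*|$ for $i=1,2$, respectively. The definition of $N$ gives $N(s\xi,\sqrt s\,z)\le N(\xi,z)$ for $0\le s\le1$. By \eqref{eq:equiv}, both integrals of $B$ are therefore at most $C\int_U\mathsf M$, which is at most $C\eps$ by \eqref{eq:overlap}.

The residual term is at most $C\sqrt\delta\le C\eps$ by \eqref{eq:resh}. Hence $R(v_i)\le1+C\eps$, and (P1) gives $\theta\le\lambda_2-1\le C\eps$.
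\end{proof}

\begin{corollary}[Size of the best exponent]
Let $p\ne2$ and $d\ge2$. Let $\gamma_*$ be the infimum of all $\gamma>0$ such that $\theta(u)^\gamma\le CF(u)$ holds, with one constant $C$, for all bounded domains in $\R^d$ and all $u$ with $R(u)\le\lambda_2$. Then
\[
2<\frac{p+q}2\le\frac{\sigma_p}2\le\gamma_*\le k_p+2\le2(p+q)+1 .
\]
In particular, \eqref{eq:KW} cannot hold with a constant independent of the domain.
\end{corollary}

\begin{proof}
The minimizers in Theorem~\ref{thm:trap} satisfy $\theta(u_r)\ge cr^2$ and $F(u_r)\le Cr^\sigma$. Hence $2\gamma_*\ge\sigma$ for every $\sigma<\sigma_p$. The other inequalities follow from \eqref{eq:sigma}, Theorem~\ref{thm:enclosure}, and the bound on $k_p$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Among Dirichlet $p$-Laplacians in dimension $d\ge2$, only the linear one has a cosine similarity free of spurious local maxima on all bounded domains. It is also the only one with a domain-independent square-root error bound. Both failures come from the inequality $\sigma_p>4$: the mass that leaks through a narrow window to the far part of the second chamber is much smaller than the square of the eigenvalue splitting. Below $\lambda_2$, a small value of $F$ nevertheless certifies a nearby eigenvalue, with a weaker exponent.

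Several questions remain open. Our domains are not convex, so we do not decide whether the state observed on the square in \cite{LFT} is a true local optimum. We also do not know the exact value of $\gamma_*$, or whether any domain-independent enclosure holds above $\lambda_2$.

\begin{thebibliography}{99}
\bibitem{AH} W. Allegretto and Y. X. Huang. A Picone's identity for the $p$-Laplacian and applications. \emph{Nonlinear Anal.} 32 (1998).
\bibitem{AT} A. Anane and N. Tsouli. On the second eigenvalue of the $p$-Laplacian. In \emph{Nonlinear Partial Differential Equations}, Pitman Res. Notes Math. 343, 1996.
\bibitem{Aronsson} G. Aronsson. Construction of singular solutions to the $p$-harmonic equation and its limit equation for $p=\infty$. \emph{Manuscripta Math.} 56 (1986).
\bibitem{BBT} H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.} 42 (2017).
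\bibitem{Bobkov} V. Bobkov. Non-Ljusternik--Schnirelman eigenvalues of the pure $p$-Laplacian exist. arXiv:2604.01138.
\bibitem{CH} R. Chen and D. Hauer. Fundamental gaps for the Dirichlet $p$-Laplacian on convex domains. arXiv:2608.13443.
\bibitem{DS} J. I. D\'iaz and J. E. Sa\'a. Existence et unicit\'e de solutions positives pour certaines \'equations elliptiques quasilin\'eaires. \emph{C. R. Acad. Sci. Paris} 305 (1987).
\bibitem{DiB} E. DiBenedetto. $C^{1+\alpha}$ local regularity of weak solutions of degenerate elliptic equations. \emph{Nonlinear Anal.} 7 (1983).
\bibitem{DE} L. Diening and F. Ettwein. Fractional estimates for non-differentiable elliptic systems with general growth. \emph{Forum Math.} 20 (2008).
\bibitem{FBP} J. Fern\'andez Bonder and J. P. Pinasco. Non-Ljusternik--Schnirelmann eigenvalues of the Dirichlet $p$-Laplacian for every $p\ne2$. arXiv:2612.42839.
\bibitem{Gustafson} K. Gustafson. Antieigenvalues. \emph{Linear Algebra Appl.} 208/209 (1994).
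\bibitem{LU} O. A. Ladyzhenskaya and N. N. Ural'tseva. \emph{Linear and Quasilinear Elliptic Equations}. Academic Press, 1968.
\bibitem{LFT} J. Laubmann, M. Friedrich, and D. Tenbrinck. Duality perspective on nonlinear eigenproblems. arXiv:2511.19188.
\bibitem{Lieberman} G. M. Lieberman. Boundary regularity for solutions of degenerate elliptic equations. \emph{Nonlinear Anal.} 12 (1988).
\bibitem{Lindqvist} P. Lindqvist. A nonlinear eigenvalue problem. In \emph{Topics in Mathematical Analysis}, World Scientific, 2008.
\bibitem{LV} N. L. P. Lundstr\"om and J. Vasilis. Decay of a $p$-harmonic measure in the plane. \emph{Ann. Acad. Sci. Fenn. Math.} 38 (2013).
\bibitem{NiG} M. Nilsson and P. Giselsson. The symmetry coefficient of positively homogeneous functions. arXiv:2504.18296.
\bibitem{NG} R. Z. Nossek and G. Gilboa. Flows generating nonlinear eigenfunctions. \emph{J. Sci. Comput.} 75 (2018).
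\bibitem{Vazquez} J. L. V\'azquez. A strong maximum principle for some quasilinear elliptic equations. \emph{Appl. Math. Optim.} 12 (1984).
\bibitem{Weinstein} D. H. Weinstein. Modified Ritz method. \emph{Proc. Natl. Acad. Sci. USA} 20 (1934).
\bibitem{YZ} N. Yessirkegenov and A. Zhangirbayev. Explicit sharp gradient stability of the $L^p$-Poincar\'e inequality and fundamental gaps for the Dirichlet $p$-Laplacian operator. arXiv:2610.27281.
\end{thebibliography}
\end{document}
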